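\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\Pn}{\mathbb{P}_n}

\title{Density ratio estimation is necessary for stochastic interventions: Which shifts of an exposure mixture can be learned without positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic interventions are used to study multivariate, continuous exposures because their effects can be identified without positivity. Guarantees for estimating these effects usually assume that the ratio of the shifted and observed exposure densities is estimated faster than $n^{-1/4}$. We prove that such a condition is necessary when the outcome regression is unrestricted, for every intervention and every model of the covariates and exposures. Any estimator of the effect with error $\varepsilon$ on $n$ observations can be converted into an estimator of the density ratio with $L_1$ error $O(\varepsilon)$ on $O(n^2)$ observations, without using outcomes. Root-$n$ estimation of the effect therefore forces the rate $n^{-1/4}$ for the ratio, and uniform asymptotic normality forces $o(n^{-1/4})$ when the ratios are bounded. We characterize the interventions whose effects can be estimated uniformly consistently, and extend the rate bound to outcome regressions that are approximately known. Exponential tilts show that all of the exponents are sharp. We also show that outcome-free weighting never needs more than a constant times the square of the optimal sample size, and that shifting a mixture along its leading principal component can require this square.
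\end{abstract}

\section{Introduction}

The components of an environmental mixture are strongly correlated, and many combinations of them never occur. Effects of fixing the mixture at a chosen level are then unidentified. A common response is to study interventions that modify the observed exposure distribution. Examples include modified treatment policies \citep{haneuse2013,koo2026} and incremental interventions \citep{kennedy2019,diaz2020,schindl2024,agniel2026}. \citet{huang2026} extend exponential tilts to mixtures, calibrate them to a common Gelbrich distance, and choose their direction from the data. Their central limit theorem requires the exposure density to be estimated at rate $o_P(n^{-1/4})$, a familiar condition in double machine learning \citep{chernozhukov2018}. Their simulations indicate that accuracy depends mostly on how well the density ratio is estimated. Their minimax lower bound does not address this finding, since it perturbs only the outcome distribution and holds equally when the ratio is known. This leaves a basic question. Is estimating the ratio a requirement of the problem, or only of the estimators in use?

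Existing answers concern particular models. \citet{robins1997} showed that uniform consistency fails when neither the treatment mechanism nor the outcome regression is restricted. \citet{robins2008,robins2009} obtained rates over H\"older classes, where higher-order estimators can improve on the product of the nuisance errors. \citet{balakrishnan2023} and \citet{jin2025} showed that this product is optimal if only the errors of two given nuisance estimates are known, and \citet{gu2026} improve on it with more information about the learners. These results leave open that some other model, or some other intervention, permits accurate estimation of the effect while the ratio cannot be learned at all. A related question is whether weights can be chosen without looking at outcomes, as \citet{rubin2008} advocates. Linear estimators are nearly minimax for a known linear functional over a convex class \citep{donoho1994,armstrong2021}, but here the functional depends on the unknown exposure distribution.

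Our approach has antecedents in other areas. \citet{vadhan2017} and \citet{kothari2018} turn algorithms that distinguish structured labels from noise into learning algorithms. A quadratic relation between the sample sizes for testing and estimation holds in several nonparametric classes \citep{gerber2024,jia2025}. Our main tool is a subsampling theorem of the kind proved for dense constraint satisfaction problems \citep{alon2003,bernasconi2026,bei2026}. The closest result is that of \citet{blanc2024}, who show that drawing $n$ out of $O(n^4)$ observations removes the advantage of an adversary who has seen the sample. We treat the narrower case of noisy binary labels and obtain $O(n^2)$, which is what the exponent $1/4$ requires.

We show that, when the outcome regression is unrestricted, every accurate estimator of the effect of a stochastic intervention yields an accurate estimator of its density ratio. The conversion treats the estimator as a black box. It uses no smoothness, convexity or positivity, its constants are universal, and it loses no logarithmic factors. From it we obtain two-sided minimax bounds for arbitrary interventions, a characterization of those that can be learned, and the necessity of the $n^{-1/4}$ condition. A version holds even for procedures that only choose the better of two shifts. Finally, we use two estimands of \citet{huang2026} to show that the bounds cannot be improved.

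\section{Exposure Shifts and Their Density Ratios}
\label{sec:setup}

We observe $n$ independent copies of $(X,W,Y)$, with covariates $X\in\mathbb R^p$, exposures $W\in\mathbb R^q$ and an outcome $Y\in[-1,1]$. Write $V=(X,W)$, let $Q$ be its law, and let $\mu(v)=\E[Y\mid V=v]$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions are taken under $Q$. The letters $c,C$ denote positive constants that may change between lines and are universal unless stated otherwise.

\subsection{Estimands}

Let $\mathcal Q$ be any set of laws for $V$. An \emph{intervention} is any rule that assigns to each $Q\in\mathcal Q$ a probability measure $T_Q\ll Q$. Its density ratio is $r=r_Q=dT_Q/dQ$, and the estimand is
$$
\psi=\int\mu\,dT_Q=\E_Q[r(V)\mu(V)].
$$
If $T_Q$ preserves the law of $X$, then under consistency and no unmeasured confounding $\psi$ is the mean outcome when exposures are drawn from $T_Q(\cdot\mid X)$. The ratio need not be bounded or square integrable.

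The exponential tilt with parameter $\delta\in\mathbb R^q$ has
$$
r(x,w)=\frac{\exp(\delta^\top w)}{\nu_\delta(x)},\qquad \nu_\delta(x)=\E_Q[\exp(\delta^\top W)\mid X=x].
$$
The parameter may depend on $Q$. This covers tilts calibrated to a Gelbrich distance, tilts that hold some exposure means fixed, and the \emph{efficient shift} of \citet{huang2026}, which tilts along the leading eigenvector of the exposure covariance. Modified treatment policies that stay within the support, density trimming, and treatment-specific means for a binary treatment are also covered.

For $\rho\in[n^{-1/2},1]$, let $\mathcal P(Q,\rho)$ be the set of all laws of $(V,Y)$ with $V\sim Q$ and $|\mu|\le\rho$. The case $\rho=1$ leaves the outcome regression unrestricted. Smaller values describe a regression known to within $\rho$. Centering at zero loses nothing for lower bounds. Indeed, suppose that $\widehat\psi$ is accurate for all $\mu$ within $\rho$ of a known $\mu_0$ with $|\mu_0|\le1/2$. Run it on the outcomes $\mu_0(V_i)+Y_i/2$ and on the outcomes $\mu_0(V_i)$, and double the difference. This gives an estimator for $\mathcal P(Q,\rho)$ with at most four times the risk.

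\subsection{Measures of Difficulty}

The minimax risks for the effect and for the ratio are
$$
R_n(\rho)=\inf_{\widehat\psi}\ \sup_{Q\in\mathcal Q}\ \sup_{P\in\mathcal P(Q,\rho)}\E_P|\widehat\psi-\psi|,
\qquad
D_n=\inf_{\widehat r}\ \sup_{Q\in\mathcal Q}\E_Q\|\widehat r-r_Q\|_1,
$$
where $\widehat r$ uses only $V_1,\dots,V_n$. Let $L_n(\rho)$ be defined like $R_n(\rho)$, with the infimum restricted to \emph{weighting estimators} $\sum_i b_i(V_1,\dots,V_n)Y_i$. The weights $b_i$ may be negative. Finally, let
$$
A_n(Q,\rho)=\inf_{a\in L_2(Q)}\Big\{\rho\|r_Q-a\|_1+\frac{\|a\|_2}{\sqrt n}\Big\},
\qquad A_n(\rho)=\sup_{Q\in\mathcal Q}A_n(Q,\rho).
$$
This is the tradeoff between bias and variance faced by an analyst who knows $Q$. Similar quantities arise in off-policy evaluation \citep{ma2022}. Since $\|r-a\|_1+\|a\|_2\ge\|r\|_1=1$, we have $A_n(Q,\rho)\ge n^{-1/2}$.

\section{Estimating the Ratio from an Estimator of the Effect}
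\label{sec:reduction}

\subsection{Construction}

We give $\widehat\psi$ artificial outcomes and find the weights that best reproduce its answers. Fix $\tau\in(0,1/2]$ and observations $V_1,\dots,V_N$ with $N\ge n$. For $b\in\mathbb R^N$ write $\PN b=N^{-1}\sum_ib_i$. Operations on vectors are coordinatewise, and a function is identified with its values at the $V_i$.

For $y\in[-1,1]^N$, let $P_y^*$ be the following law for a data set of size $n$. Draw an ordered sample of $n$ distinct indices uniformly at random, and attach to each selected $V_i$ an independent outcome in $\{-1,1\}$ with mean $\tau y_i$. For $y\in\{-1,1\}^N$, let $M_y$ be the smallest median of $\widehat\psi$ under $P^*_y$. Define
\begin{equation}\label{eq:fit}
\widehat b=\operatorname*{arg\,min}_{b\ge0,\ \PN b=1}\ \max_{y\in\{-1,1\}^N}\big|M_y-\tau\PN(by)\big|,
\end{equation}
taking the minimizer of least Euclidean norm. Given $N-1$ observations, the ratio at a new point $v$ is estimated by
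\begin{equation}\label{eq:rhat}
\widehat r(v)=\frac1N\sum_{i=1}^N\widehat b_i(V_1,\dots,V_{i-1},v,V_i,\dots,V_{N-1}).
\end{equation}

\begin{theorem}[Conversion]\label{thm:main}
There are universal constants $C_0$ and $C$ with the following property. Let $n^{-1/2}\le\rho\le1$, $\tau=\rho/2$ and $N=2\lceil C_0n^2\rho^2\rceil$. Let $\widehat\psi$ be any statistic of $n$ observations, and construct $\widehat r$ by \eqref{eq:fit}--\eqref{eq:rhat}. For every law $Q$, every probability density $r$ with respect to $Q$, and every $\varepsilon>0$ such that
\begin{equation}\label{eq:accuracy}
\sup_{P\in\mathcal P(Q,\rho)}P\big(|\widehat\psi-\E_Q[r\mu]|>\varepsilon\big)\le0.05,
\end{equation}
we have
$$
A_n(Q,\rho)\le2\varepsilon\qquad\text{and}\qquad\E_Q\|\widehat r-r\|_1\le C\varepsilon/\rho.
$$
\end{theorem}

The proof is given in Appendix~\ref{app:main}. The construction uses neither the model, the intervention nor $\varepsilon$, and the conclusion holds separately at each $Q$. Hence, if $\widehat\psi$ adapts to structure in the exposure distribution, so does $\widehat r$.

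\subsection{Subsampling with Noisy Outcomes}

The difficulty is that \eqref{eq:accuracy} concerns regressions fixed before the data are drawn, whereas \eqref{eq:fit} ranges over all $2^N$ labelings of the realized sample. The next result compares the two situations.

Let $h$ be a measurable function of $n$ pairs $(V_i,Y_i)$ with values in $[0,1]$. Let $\val(h)$ be the supremum of $\E h$ over i.i.d.\ pairs with $V_i\sim Q$, $Y_i\in\{-1,1\}$ and $|\E[Y_i\mid V_i]|\le\tau$. For independent $V_1,\dots,V_N\sim Q$, let
$$
\val_N(h)=\max_{y\in[-1,1]^N}\E_y^*h.
$$
The maximum is attained on $\{-1,1\}^N$, because $\E^*_yh$ is affine in each $y_i$.

\begin{theorem}[Subsampling]\label{thm:sub}
There is a universal constant $C_1$ such that, for all $Q$, $h$, $\tau\in(0,1/2]$ and even $N\ge64n$,
$$
\E\Big[\val_N(h)-\Big(1+\frac1n\Big)\val(h)-\frac{C_1\tau n}{\sqrt N}\Big]_+\le\frac{C_1}{\tau\sqrt N}.
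$$
\end{theorem}

The proof, in Appendix~\ref{app:sub}, starts from a very large sample and halves it repeatedly. Each halving is carried out continuously. Along the path, the optimal label of a unit is the sign of its own influence, so the contraction principle removes the maximization over that label. The noise in the outcomes bounds the total influence.

\section{Minimax Bounds and Necessary Rates}
\label{sec:theory}

Throughout this section the model $\mathcal Q$ and the intervention are arbitrary. Proofs are given in Appendix~\ref{app:theory}.

\subsection{Minimax Bounds}

\begin{theorem}[Minimax bounds]\label{thm:minimax}
For $n\ge2$, $n^{-1/2}\le\rho\le1$ and $N=2\lceil C_0n^2\rho^2\rceil$,
$$
c\,\{A_n(\rho)+\rho D_{N-1}\}\ \le\ R_n(\rho)\ \le\ L_n(\rho)\ \le\ 3A_n(\rho)+2\rho D_{n-1}.
$$
In particular, $L_N(\rho)\le CR_n(\rho)$.
\end{theorem}

The two sides differ only in the sample size at which the ratio is estimated. Any lower bound for estimating the function $r$ thus becomes a lower bound for the scalar $\psi$, with $n^2\rho^2$ in place of $n$.

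Both sides are attained up to constants. Theorem~\ref{thm:tilt} below gives the left side. For the right side, let $W_1$ be uniform on $[-1,1]$ and independent of $X$, and let $r=1+t\sign(W_1)$, where $t\in[-1,1]$ is any functional of the covariate law. The outcomes $Y=\rho\sign(W_1)$ can be computed from $V$ and give $\psi=\rho t$, so $R_n(\rho)\ge\rho D_n$.

\subsection{Which Shifts Can Be Learned}

\begin{corollary}[Characterization]\label{cor:char}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The effect has a uniformly consistent estimator: $R_n(1)\to0$.
\item[(ii)] The ratios are uniformly integrable, meaning that $\sup_Q\E_Q(r_Q-t)_+\to0$ as $t\to\infty$, and $D_n\to0$.
\item[(iii)] The effect has a uniformly consistent weighting estimator: $L_n(1)\to0$.
\item[(iv)] There are randomized rules that inspect $V_1,\dots,V_n$ and select one index $J$, such that the total variation distance between the law of $V_J$ and $T_Q$ tends to zero uniformly over $\mathcal Q$.
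\end{enumerate}
\end{corollary}

Staying within the support of the data is enough for identification. Condition (iv) states what is needed in addition for estimation: an analyst who does not know $Q$ must be able to imitate the intervention by screening naturally occurring units.

\subsection{Convergence and Normality}

\begin{theorem}[Necessity of the $n^{-1/4}$ rate]\label{thm:rates}
\leavevmode
\begin{enumerate}
\item[(a)] If $R_n(1)=O(n^{-1/2})$, then $D_n=O(n^{-1/4})$. More generally, for $0\le\zeta<1/2$, if $R_n(n^{-\zeta})=O(n^{-1/2})$, then $D_n=O\big(n^{-(1-2\zeta)/(4-4\zeta)}\big)$.
\item[(b)] Suppose that the ratios $r_Q$ are uniformly bounded. Suppose also that there are estimators $\widehat\psi_n$ and uniformly bounded numbers $\sigma_{n,P}$ such that, for $Z\sim\mathcal N(0,1)$ and every bounded Lipschitz function $g$,
$$
\sup_{Q\in\mathcal Q}\ \sup_{P\in\mathcal P(Q,1)}\big|\E_Pg\{\sqrt n(\widehat\psi_n-\psi)\}-\E g(\sigma_{n,P}Z)\big|\to0.
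$$
Then $D_n=o(n^{-1/4})$.
\end{enumerate}
\end{theorem}

Part (b) is a converse to the usual rate condition for one-step estimators. If a bounded ratio cannot be estimated at rate $o(n^{-1/4})$ in $L_1$, then no estimator, including higher-order and balancing estimators, is uniformly asymptotically normal in this sense over all outcome regressions.

\subsection{Choosing between Shifts}

A regulator may only need to know which of two shifts is better. Let $r_1,r_2$ be their ratios, $d=r_1-r_2$ and $\theta=\E_Q[d\mu]$. Even this task requires learning $d$ up to scale.

\begin{theorem}[Policy choice]\label{thm:choice}
Let $\rho$ and $N$ be as in Theorem~\ref{thm:main}. From any statistic $\widehat s\in\{-1,1\}$ of $n$ observations one can construct an estimator $\widehat d$, based on $V_1,\dots,V_{N-1}$, with the following property. Whenever $\varepsilon\ge\max(1,\|d\|_2)/\sqrt n$ and $P(\widehat s\,\theta<-\varepsilon)\le0.05$ for all $P\in\mathcal P(Q,\rho)$,
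$$
\E_Q\big\|\,\|d\|_1\widehat d-d\,\big\|_1\le C\varepsilon/\rho.
$$
\end{theorem}

\section{Sharpness under Exponential Tilts}
\label{sec:sharp}

Proofs for this section are given in Appendix~\ref{app:sharp}.

\subsection{Fixed Tilts}

\begin{theorem}[Rates for fixed tilts]\label{thm:tilt}
Fix $\delta\ne0$ and $s>0$, and put $\kappa=s/(2s+p)$. Let $\mathcal Q$ contain all laws under which $X$ is uniform on $[0,1]^p$, $W\in[0,1]^q$, and $\nu_\delta$ lies in a H\"older ball of order $s$ and fixed radius at least $2\exp(\sum_j|\delta_j|)$. For the tilt with parameter $\delta$, uniformly over $n^{-1/2}\le\rho\le1$,
$$
D_n\asymp n^{-\kappa},\qquad R_n(\rho)\asymp L_n(\rho)\asymp n^{-1/2}+\rho\,(n\rho)^{-2\kappa}.
$$
The constants depend on $\delta,s,p,q$ and the radius.
\end{theorem}

Thus $R_n(\rho)\asymp A_n(\rho)+\rho D_{N-1}$ in this model. Choosing $s$ so that $\kappa=(1-2\zeta)/(4-4\zeta)$ shows that every exponent in Theorem~\ref{thm:rates}(a) is sharp. For $\rho=1$ the rate is the analogue of that in \citet{robins2008,robins2009} with no smoothness in the outcome regression. The upper bound uses the undersmoothing and sample splitting of \citet{newey2018}.

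The number of exposures does not enter this exponent, in contrast with additive shifts. Consider the policy that adds $1/2$ to $W_1$ whenever $W_1<1/2$, with an exposure density that is H\"older of order $s$ in $(x,w)$. The same proof gives $R_n(1)\gtrsim n^{-2s/(2s+p+q)}$, so root-$n$ estimation requires $s\ge(p+q)/2$.

\subsection{Efficient Exposure Shifts}

Theorem~\ref{thm:minimax} shows that restricting to weighting estimators at most squares the required sample size, up to constants. For fixed tilts the restriction costs nothing. When the direction of the tilt must be learned, the full square can be needed.

\begin{theorem}[Cost of outcome-free weights]\label{thm:efficient}
For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that the following holds for all large $q$. There is a model of centered Gaussian exposure laws on $\mathbb R^q$, without covariates, and a sign convention for their leading eigenvectors, for which the efficient shift of Gelbrich distance one satisfies
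$$
R_n(1)\le\varepsilon\quad\text{for }n\ge C_\varepsilon q,\qquad L_n(1)\ge1/10\quad\text{for }n\le c_\varepsilon q^2.
$$
\end{theorem}

An estimator that sees the outcomes can first find the few directions in which a shift would matter, and then examine the covariance in those directions only. Weights chosen in advance must serve every outcome regression at once.

\section{Discussion}

We have shown that, without restrictions on the outcome regression, the effect of a stochastic intervention can be learned exactly when its density ratio is uniformly integrable and can itself be learned. The ratio may need quadratically more observations than the effect, and never more than that. This is why $n^{-1/4}$ is the threshold for root-$n$ estimation.

The results have limits. First, the outcome model must contain a ball in the supremum norm. Some such condition is needed, since a smooth outcome regression can compensate for a rough treatment mechanism \citep{robins2008}. Second, the necessary rates are in $L_1$, which is weaker than the $L_2$ norm of the usual sufficient conditions, and we do not claim that they are sufficient. Third, the conversion takes exponential time and is meant as a proof of necessity. Finally, the optimal tilt of \citet{huang2026} depends on $\mu$, so it is not an intervention in our sense. Theorem~\ref{thm:choice} covers a choice between two shifts, and it remains open what must be learned in order to optimize over a whole Gelbrich level set.

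\begin{thebibliography}{99}
\small
\bibitem[Agniel et al.(2026)]{agniel2026} Agniel, D., Rubinstein, M., Han, L., Yu, A., Finnerty, M.~T., Horvitz-Lennon, M.~V., and Normand, S.-L.~T. (2026). Vector incremental treatment effects. arXiv:2611.00417.
\bibitem[Alon et al.(2003)]{alon2003} Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. \emph{J. Comput. Syst. Sci.}, 67.
\bibitem[Armstrong and Koles\'ar(2021)]{armstrong2021} Armstrong, T.~B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica}, 89.
\bibitem[Balakrishnan et al.(2023)]{balakrishnan2023} Balakrishnan, S., Kennedy, E.~H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Bei and Wu(2026)]{bei2026} Bei, X. and Wu, W. (2026). The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468.
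\bibitem[Bernasconi et al.(2026)]{bernasconi2026} Bernasconi, M., Castiglioni, M., Celli, A., Farina, G., and Malavolta, G. (2026). A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203.
\bibitem[Blanc and Valiant(2024)]{blanc2024} Blanc, G. and Valiant, G. (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
\bibitem[Chernozhukov et al.(2018)]{chernozhukov2018} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21.
\bibitem[D\'iaz and Hejazi(2020)]{diaz2020} D\'iaz, I. and Hejazi, N.~S. (2020). Causal mediation analysis for stochastic interventions. \emph{J. R. Stat. Soc. B}, 82.
\bibitem[Donoho(1994)]{donoho1994} Donoho, D.~L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22.
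\bibitem[Gerber and Polyanskiy(2024)]{gerber2024} Gerber, P.~R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. \emph{IEEE Trans. Inf. Theory}, 70.
\bibitem[Gu et al.(2026)]{gu2026} Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\bibitem[Haneuse and Rotnitzky(2013)]{haneuse2013} Haneuse, S. and Rotnitzky, A. (2013). Estimation of the effect of interventions that modify the received treatment. \emph{Stat. Med.}, 32.
\bibitem[Hoeffding(1963)]{hoeffding1963} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58.
\bibitem[Huang et al.(2026)]{huang2026} Huang, Z., Dong, K., Lin, T., and Antonelli, J. (2026). Multivariate incremental effects for continuous treatments: Studying the health effects of environmental mixtures. arXiv:2604.23534.
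\bibitem[Jia and Polyanskiy(2025)]{jia2025} Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.
\bibitem[Jin and Syrgkanis(2025)]{jin2025} Jin, J. and Syrgkanis, V. (2025). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. \emph{COLT}. arXiv:2402.14264.
\bibitem[Kennedy(2019)]{kennedy2019} Kennedy, E.~H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{J. Amer. Statist. Assoc.}, 114.
\bibitem[Koo et al.(2026)]{koo2026} Koo, T., Stuart, E.~A., Rudolph, K.~E., and Miles, C.~H. (2026). Causal effects of modified treatment policies under positivity violations: Partial identification and inference. arXiv:2608.23971.
\bibitem[Kothari and Livni(2018)]{kothari2018} Kothari, P.~K. and Livni, R. (2018). Improper learning by refuting. \emph{ITCS}.
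\bibitem[Ledoux and Talagrand(1991)]{ledoux1991} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Ma et al.(2022)]{ma2022} Ma, C., Zhu, B., Jiao, J., and Wainwright, M.~J. (2022). Minimax off-policy evaluation for multi-armed bandits. \emph{IEEE Trans. Inf. Theory}, 68.
\bibitem[Newey and Robins(2018)]{newey2018} Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem[Robins et al.(2008)]{robins2008} Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2.
\bibitem[Robins et al.(2009)]{robins2009} Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3.
\bibitem[Robins and Ritov(1997)]{robins1997} Robins, J.~M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 16.
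\bibitem[Rubin(2008)]{rubin2008} Rubin, D.~B. (2008). For objective causal inference, design trumps analysis. \emph{Ann. Appl. Stat.}, 2.
\bibitem[Russo and Zou(2016)]{russo2016} Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.
\bibitem[Schindl et al.(2024)]{schindl2024} Schindl, K., Shen, S., and Kennedy, E.~H. (2024). Incremental effects for continuous exposures. arXiv:2409.11967.
\bibitem[Tsybakov(2009)]{tsybakov2009} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Vadhan(2017)]{vadhan2017} Vadhan, S. (2017). On learning vs.\ refutation. \emph{COLT}.
\end{thebibliography}

\appendix

\section{Proof of the subsampling theorem}
\label{app:sub}

We use two standard inequalities. The first is the change of measure bound
\begin{equation}\label{eq:dv}
\E_\Lambda g\le\KL(\Lambda\,\|\,\Lambda')+\log\E_{\Lambda'}e^g,
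\end{equation}
which \citet{russo2016} also use to control the bias of data-dependent choices. The second is the contraction principle \citep[proof of Theorem~4.12, inequality (4.20)]{ledoux1991}. For a finite set $\mathcal A\subset\mathbb R^k$, independent fair signs $\sigma_i$, and a convex nondecreasing function $G$, it gives
\begin{equation}\label{eq:contraction}
\E\,G\Big(\max_{x\in\mathcal A}\sum_i\sigma_i|x_i|\Big)\le\E\,G\Big(\max_{x\in\mathcal A}\sum_i\sigma_ix_i\Big).
\end{equation}

\subsection{One halving step}

Fix $F_0:\{-1,0,1\}^k\to[0,1]$. A vector $\omega$ records which of $k$ units are sampled, namely those with $\omega_i\neq0$, together with their outcomes. With $B_1,\dots,B_k$ independent Bernoulli$(1/2)$ variables, define the thinned function
$$
F(\omega)=\E F_0(B_1\omega_1,\dots,B_k\omega_k).
$$
For $\boldsymbol\pi\in[0,1/2]^k$ and $y\in[-1,1]^k$, let $\Lambda_{\boldsymbol\pi,y}$ be the product law under which $\omega_i=0$ with probability $1-\pi_i$ and $\omega_i=\pm1$ with probabilities $\pi_i(1\pm\tau y_i)/2$. Put
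$$
\Phi(\boldsymbol\pi)=\max_{y\in\{-1,1\}^k}\E_{\Lambda_{\boldsymbol\pi,y}}F.
$$
Let $F_i^+,F_i^-,F_i^0$ denote $F$ with its $i$th argument set to $1,-1,0$. Define
$$
\alpha_i=\frac{F_i^+-F_i^-}2,\qquad\beta_i=\frac{F_i^++F_i^-}2-F_i^0.
$$
These functions do not depend on $\omega_i$. Under $\Lambda=\Lambda_{\boldsymbol\pi,y}$,
\begin{equation}\label{eq:affine}
\E_\Lambda F=\E_\Lambda F_i^0+\pi_i\big(\E_\Lambda\beta_i+\tau y_i\E_\Lambda\alpha_i\big),
\end{equation}
and none of the three expectations on the right depends on $(\pi_i,y_i)$.

\begin{lemma}[Total influence]\label{lem:influence}
For every $\Lambda=\Lambda_{\boldsymbol\pi,y}$, we have $\sum_i\pi_i\E_\Lambda(\alpha_i^2+\beta_i^2)\le1/2$.
\end{lemma}

\begin{proof}
Let $\omega\sim\Lambda$ and $\omega_i'=B_i\omega_i$. For a function $g$ of one coordinate, $\E[g(\omega_i')\mid\omega_i]=\{g(\omega_i)+g(0)\}/2$ has variance $\Var\{g(\omega_i)\}/4$. Conditioning on $B_i$ gives $\Var\{g(\omega_i')\}\ge\Var\{g(\omega_i)\}/2$. This conditional expectation operator therefore has squared norm at most $1/2$ on functions of mean zero.

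The tensor product of these operators maps $F_0$ to $F$. For $S\subseteq\{1,\dots,k\}$ it maps the Hoeffding component $F_{0,S}$ of $F_0(\omega')$ to the component $F_S$ of $F(\omega)$, so $\E F_S^2\le2^{-|S|}\E F_{0,S}^2$. Writing $\Var_i$ for the variance over $\omega_i$ alone,
$$
\sum_i\E\Var_iF=\sum_S|S|\,\E F_S^2\le\max_{j\ge1}(j2^{-j})\Var\{F_0(\omega')\}\le\frac18.
$$
Now write $\Var_iF$ as a sum over pairs of values of $\omega_i$, and keep the pairs $(0,1)$ and $(0,-1)$:
$$
\Var_iF\ge(1-\pi_i)\pi_i\frac{1-\tau}2\big\{(\beta_i+\alpha_i)^2+(\beta_i-\alpha_i)^2\big\}\ge\frac{\pi_i}4(\alpha_i^2+\beta_i^2).
$$
Combining the two displays proves the claim.
\end{proof}

\begin{lemma}[Halving]\label{lem:halving}
Let $0<\pi\le1/4$ and $m=\pi k$, and let $\sigma$ be uniform on $\{-1,1\}^k$. For every $\lambda>0$,
$$
\E\Big[\Phi\{\pi(\boldsymbol1+\sigma)\}-\Phi(\pi\boldsymbol1)-\frac{10\tau^2m}\lambda-3\lambda\pi\Big]_+\le\frac4\lambda.
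$$
\end{lemma}

\begin{proof}
\textit{Interpolation.}
Put $\pi_i(t)=\pi(1+t\sigma_i)$ for $0\le t\le1$. For $t<1$, let $y$ attain $\Phi\{\boldsymbol\pi(t)\}$, with ties broken lexicographically, and let $\Lambda=\Lambda_{\boldsymbol\pi(t),y}$. Since $\pi_i(t)>0$, optimality and \eqref{eq:affine} give $y_i\E_\Lambda\alpha_i=|\E_\Lambda\alpha_i|$.

The map $t\mapsto\Phi\{\boldsymbol\pi(t)\}$ is a maximum of finitely many polynomials. It is therefore Lipschitz, and its derivative agrees almost everywhere with that of a maximizing polynomial. By \eqref{eq:affine},
\begin{equation}\label{eq:path}
\Phi\{\boldsymbol\pi(1)\}-\Phi\{\boldsymbol\pi(0)\}=\int_0^1\{I_1(t)+I_2(t)\}\,dt,
\end{equation}
where
$$
I_1(t)=\pi\sum_i\sigma_i\E_\Lambda\beta_i,\qquad I_2(t)=\tau\pi\sum_i\sigma_i|\E_\Lambda\alpha_i|.
$$
Fix $t<1$ and put $\lambda_t=\lambda\sqrt{1-t}$. Let $\mathcal L$ be the finite, nonrandom family of laws $\Lambda_{\pi(\boldsymbol1+t\sigma'),y'}$ with $\sigma',y'\in\{-1,1\}^k$. It contains $\Lambda$, and Lemma~\ref{lem:influence} gives
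\begin{equation}\label{eq:infl}
\pi\sum_i\E_{\Lambda'}(\alpha_i^2+\beta_i^2)\le\frac1{2(1-t)}\qquad\text{for all }\Lambda'\in\mathcal L.
\end{equation}

\medskip\noindent\textit{Control of $I_1$.}
Let $\xi_i=\sigma_i/\{1-\pi_i(t)\}$, so that $|\xi_i|\le2$. Because $\beta_i$ does not depend on $\omega_i$,
$$
I_1(t)=\E_\Lambda\Big[\pi\sum_{i:\,\omega_i=0}\xi_i\beta_i(\omega)\Big].
$$
Let $\Lambda^0=\Lambda_{\boldsymbol\pi(t),0}$, which depends on $\sigma$, and define
$$
Z_1(\sigma)=\E_{\Lambda^0}\exp\Big\{\lambda_t\pi\sum_{i:\,\omega_i=0}\xi_i\beta_i-2\lambda_t^2\pi^2\sum_i\beta_i^2\Big\}.
$$
If we draw $\sigma$ and then $\omega\sim\Lambda^0$, the pairs $(\sigma_i,\omega_i)$ are independent. Given $\omega_i=0$, the law of $\sigma_i$ is proportional to $1-\pi(1+t\sigma_i)$, so $\xi_i$ has conditional mean zero. Hoeffding's lemma, applied conditionally on $\omega$, gives $\E Z_1\le1$.

A sign with mean $u$ has divergence at most $u^2$ from a fair sign. Hence $\KL(\Lambda\|\Lambda^0)\le\tau^2\sum_i\pi_i(t)\le2\tau^2m$. By \eqref{eq:dv} and \eqref{eq:infl},
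$$
I_1(t)\le\frac{2\tau^2m+\log Z_1}{\lambda_t}+\frac{\lambda_t\pi}{1-t}.
$$
Since $(\log z)_+\le z$,
\begin{equation}\label{eq:I1}
\E\Big[I_1(t)-\frac{2\tau^2m}{\lambda_t}-\frac{\lambda_t\pi}{1-t}\Big]_+\le\frac1{\lambda_t}.
\end{equation}

\medskip\noindent\textit{Control of $I_2$.}
Let $\mathcal A=\{(\E_{\Lambda'}\alpha_i)_{i\le k}:\Lambda'\in\mathcal L\}$. This set does not depend on $\sigma$, and
$$
I_2(t)\le\tau\pi\max_{x\in\mathcal A}\sum_i\sigma_i|x_i|.
$$
Put $\bar\Lambda=\Lambda_{\pi\boldsymbol1,0}$. For $\Lambda'\in\mathcal L$, the $\chi^2$ divergence of the $i$th marginal from that of $\bar\Lambda$ is
$$
\frac{\pi^2t^2}{1-\pi}+\pi\{t^2+\tau^2(1+t\sigma_i')^2\}\le3\pi,
$$
so $\KL(\Lambda'\|\bar\Lambda)\le3m$. Define
$$
Z_2(\sigma)=\E_{\bar\Lambda}\exp\Big\{\frac{\lambda_t\pi}\tau\sum_i\sigma_i\alpha_i-\frac{\lambda_t^2\pi^2}{2\tau^2}\sum_i\alpha_i^2\Big\}.
$$
The law $\bar\Lambda$ does not depend on $\sigma$, so $\E Z_2\le1$. By \eqref{eq:dv} and \eqref{eq:infl},
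$$
\tau\pi\max_{x\in\mathcal A}\sum_i\sigma_ix_i\le\frac{\tau^2(3m+\log Z_2)}{\lambda_t}+\frac{\lambda_t\pi}{4(1-t)}.
$$
Applying \eqref{eq:contraction} with $G$ of the form $G(z)=(\tau\pi z-z_0)_+$ gives
\begin{equation}\label{eq:I2}
\E\Big[I_2(t)-\frac{3\tau^2m}{\lambda_t}-\frac{\lambda_t\pi}{4(1-t)}\Big]_+\le\frac1{\lambda_t}.
\end{equation}

\medskip\noindent\textit{Conclusion.}
Every deterministic term in \eqref{eq:I1} and \eqref{eq:I2} is proportional to $(1-t)^{-1/2}$, which integrates to $2$. Adding the two bounds and integrating in \eqref{eq:path} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}

We omit $h$ from the notation.

\medskip\noindent\textit{Large samples.}
We first show that $\E(\val_k-\val)_+\to0$ as $k\to\infty$. Suppose that $h$ depends on each $V_i$ only through its cell in a finite partition. Drawing the indices with replacement changes $\E^*_yh$ by at most $n^2/k$. The draws are then i.i.d.: each cell appears with its empirical frequency, and its outcome has a mean in $[-\tau,\tau]$. Replacing the empirical frequencies by the $Q$-probabilities changes the expectation by at most $n$ times their $\ell_1$ distance, and the result is at most $\val$. Both errors tend to zero in mean, uniformly in $y$.

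For general $h$ and any $\epsilon>0$, there is a $[0,1]$-valued $h'$ of this form with $\int\max|h-h'|\,dQ^n\le\epsilon$, where the maximum is over the $2^n$ outcome vectors. Replacing $h$ by $h'$ changes $\val$ by at most $\epsilon$, and changes $\val_k$ by at most $\epsilon$ in mean. This proves the claim.

\medskip\noindent\textit{Repeated halving.}
Fix $J\ge1$ and draw $k=2^{J-1}N$ independent points from $Q$. Let $F_0(\omega)$ be the average of $h$ over all ordered $n$-tuples of pairs $(V_i,\omega_i)$ with distinct indices and $\omega_i\ne0$. Set $F_0(\omega)=0$ if there are fewer than $n$ such indices.

Let $\mathcal S_0=\{1,\dots,k\}$, and obtain $\mathcal S_{j+1}$ by keeping each element of $\mathcal S_j$ independently with probability $1/2$. For $0\le j\le J$, put
$$
\pi^{(j)}=2^{j-J}\,\frac{32n}N,\qquad m_j=\pi^{(j)}|\mathcal S_j|,\qquad\Phi_j=\Phi\big(\pi^{(j)}\boldsymbol1_{\mathcal S_j}\big).
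$$
For $j<J$ we have $\pi^{(j)}\le1/4$, $\E m_j=16n$ and $\Var m_j\le4n$. The inequality $(x-z)_+\le x^2/(4z)$ then gives $\E(m_j-32n)_+\le1/16$.

Condition on the points and on $\mathcal S_j$, and apply Lemma~\ref{lem:halving} to the coordinates in $\mathcal S_j$ with $\lambda=\tau\{n/\pi^{(j)}\}^{1/2}$. Taking expectations,
$$
\E\Big[\Phi_{j+1}-\Phi_j-323\,\tau\sqrt{n\pi^{(j)}}\Big]_+\le\frac5\tau\sqrt{\frac{\pi^{(j)}}n}.
$$
Since $\sum_{j<J}\sqrt{\pi^{(j)}}\le14\sqrt{n/N}$, summing over $j$ yields, with $C_2=323\cdot14$,
\begin{equation}\label{eq:chain}
\E\Big[\Phi_J-\Phi_0-\frac{C_2\tau n}{\sqrt N}\Big]_+\le\frac{70}{\tau\sqrt N}.
\end{equation}

\medskip\noindent\textit{Return to a fixed sample size.}
Let $\val_{\mathcal S}$ be the value computed from the points indexed by $\mathcal S$. All elements of $\mathcal S_j$ have the same inclusion probability, so for $|\mathcal S_j|\ge n$,
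$$
\Phi_j=P\big\{\mathrm{Bin}(|\mathcal S_j|,\pi^{(j)}/2)\ge n\mid\mathcal S_j\big\}\,\val_{\mathcal S_j}.
$$
In particular $\Phi_0\le\val_k$. The event $\mathcal E=\{N/4\le|\mathcal S_J|\le N\}$ has probability at least $1-8/N\ge1/2$ by Chebyshev's inequality. On $\mathcal E$ the binomial variable for $j=J$ has mean at least $4n$, so it falls below $n$ with probability at most $4/(9n)$. Hence $\val_{\mathcal S_J}\le(1+1/n)\Phi_J$ on $\mathcal E$.

For $n\le l\le N$, $\val_N$ is at most the average of $\val_{\mathcal S}$ over the subsets of size $l$. Thus $\E G(\val_N)\le\E G(\val_l)$ for every convex nondecreasing $G$. Take
$$
G(z)=\big[z-(1+1/n)(\val+C_2\tau n/\sqrt N)\big]_+.
$$
Since $\mathcal S_J$ is independent of the points, \eqref{eq:chain} gives
$$
\tfrac12\E G(\val_N)\le\E\big[G(\val_{\mathcal S_J})\boldsymbol1_{\mathcal E}\big]\le\frac{140}{\tau\sqrt N}+2\,\E(\val_k-\val)_+.
$$
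Letting $J\to\infty$ proves the theorem with $C_1=2C_2$. \qed

\section{Proof of the conversion theorem}
\label{app:main}

\begin{lemma}[Fitting the weights]\label{lem:fit}
Let the $M_y$ be any measurable functions of $V_1,\dots,V_N$, and define $\widehat b$ and $\widehat r$ by \eqref{eq:fit}--\eqref{eq:rhat}. Let $a\in L_2(Q)$ be nonnegative and let $\Xi\ge0$ be a random variable. If $\max_y|M_y-\tau\PN(ay)|\le\Xi$ on an event $\mathcal G$, then
$$
\E\|\widehat r-r\|_1\le\E\,\PN|\widehat b-r|\le\frac{2\E\,\Xi}\tau+2\|r-a\|_1+\frac{\|a\|_2}{\sqrt N}+2P(\mathcal G^c).
$$
\end{lemma}

\begin{proof}
Inserting an independent draw $v\sim Q$ at any position gives an i.i.d.\ sample of size $N$. The first inequality follows from this and the triangle inequality.

Put $e=|\PN a-1|$, so that $\E e\le\|r-a\|_1+\|a\|_2/\sqrt N$. The vector $a/\PN a$, or any feasible vector if $\PN a=0$, is feasible in \eqref{eq:fit} and at distance $e$ from $a$ in the norm $\PN|\cdot|$. On $\mathcal G$ the minimum in \eqref{eq:fit} is therefore at most $\Xi+\tau e$, and
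$$
\tau\PN|\widehat b-a|=\max_y\tau\PN\{(\widehat b-a)y\}\le2\Xi+\tau e.
$$
Outside $\mathcal G$ we have $\PN|\widehat b-a|\le2+e$. Taking expectations and adding $\|r-a\|_1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Truncation of the ratio.}
If $\rho^2Q(r>0)\le1/n$, put $u=\rho\boldsymbol1\{r>0\}$ and $a=0$. Otherwise choose $\lambda>0$ such that $u=\min(\rho,\lambda r)$ has $\|u\|_2=n^{-1/2}$, and put $a=u/\lambda$. In both cases $0\le a\le r$, $u=\rho$ wherever $a<r$, and $\E_Q[ua]=\|a\|_2/\sqrt n$.

Consider outcomes in $\{-1,1\}$ with regression $u$, and with regression $0$. The divergence of the first law of the sample from the second is at most $n\|u\|_2^2\le1$. By Pinsker's inequality their total variation distance is below $0.9$. The two events on which $\widehat\psi$ is within $\varepsilon$ of the respective targets must then intersect, by \eqref{eq:accuracy}. Hence
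\begin{equation}\label{eq:oracle}
\rho\|r-a\|_1+\frac{\|a\|_2}{\sqrt n}=\E_Q[ru]\le2\varepsilon.
\end{equation}
This proves $A_n(Q,\rho)\le2\varepsilon$, and so $n^{-1/2}\le2\varepsilon$.

\medskip\noindent\textit{Comparison with a linear statistic.}
Let $\ell=n^{-1}\sum_{i\le n}a(V_i)Y_i$. By \eqref{eq:oracle}, $\E_P|\ell-\psi|\le2\varepsilon$ for every $P\in\mathcal P(Q,\rho)$. The function $h=\boldsymbol1\{|\widehat\psi-\ell|>201\varepsilon\}$ does not depend on $\mu$. By \eqref{eq:accuracy} and Markov's inequality, $\val(h)\le0.06$.

Choose $C_0\ge32$ so large that $C_1\tau n/\sqrt N\le0.03$. Then $N\ge64n$, because $n\rho^2\ge1$. For $\mathcal G=\{\val_N(h)\le1/4\}$, Theorem~\ref{thm:sub} and Markov's inequality give
\begin{equation}\label{eq:fail}
P(\mathcal G^c)\le\frac{10C_1}{\tau\sqrt N}\le\frac C{n\rho^2}\le\frac C{\rho\sqrt n}\le\frac{2C\varepsilon}\rho.
\end{equation}

\medskip\noindent\textit{Control of the medians.}
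Under $P_y^*$ the statistic $\ell$ has mean $\tau\PN(ay)$. Its summands have second moment $\PN a^2$. Their covariances are nonpositive, since the indices are drawn without replacement. Its variance is thus at most $S^2=\PN a^2/n$.

On $\mathcal G$, for every $y$, with $P_y^*$-probability at least $1-1/4-1/9>1/2$,
$$
|\widehat\psi-\tau\PN(ay)|\le\Xi:=201\varepsilon+3S.
$$
The median $M_y$ satisfies the same bound. By \eqref{eq:oracle}, $\E\,\Xi\le207\varepsilon$. Lemma~\ref{lem:fit}, together with \eqref{eq:oracle} and \eqref{eq:fail}, now gives
\begin{equation}\label{eq:insample}
\E\|\widehat r-r\|_1\le\E\,\PN|\widehat b-r|\le C\varepsilon/\rho,
\end{equation}
as required.
\end{proof}

\section{Minimax bounds and necessary rates}
\label{app:theory}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
An estimator with worst-case risk at most $2R_n(\rho)$ satisfies \eqref{eq:accuracy} at every $Q\in\mathcal Q$ with $\varepsilon=40R_n(\rho)$. Theorem~\ref{thm:main} gives the lower bound.

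For the upper bound, take any estimator $\widehat r$ based on $n-1$ observations. Let $\widetilde b_i$ be its value at $V_i$ when computed without observation $i$. Then $\E\,\Pn|\widetilde b-r|$ equals the risk of $\widehat r$. Let $b$ minimize $\rho\,\Pn|b-\widetilde b|+(\Pn b^2/n)^{1/2}$ over $\mathbb R^n$. For every $a\in L_2(Q)$,
\begin{align*}
\E\big[|\Pn(bY)-\Pn(r\mu)|\ \big|\ V_1,\dots,V_n\big]
&\le\rho\,\Pn|b-r|+(\Pn b^2/n)^{1/2}\\
&\le2\rho\,\Pn|\widetilde b-r|+\rho\,\Pn|a-r|+(\Pn a^2/n)^{1/2}.
\end{align*}
Also $\E|\Pn(r\mu)-\psi|\le2\rho\|r-a\|_1+\|a\|_2/\sqrt n$. Adding these bounds and optimizing over $a$ and $\widehat r$ proves the upper bound. The last assertion follows by using the upper bound at sample size $N$, since $A_N(\rho)\le A_n(\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Taking $a=\min(r,t)$ gives $A_n(Q,1)\le\E_Q(r-t)_++t/\sqrt n$. Conversely, $\E_Q(r-t)_+\le\|r-a\|_1+\|a\|_2^2/(4t)$ for every $a$. Thus $A_n(1)\to0$ is equivalent to uniform integrability. Since $D_n$ is nonincreasing, Theorem~\ref{thm:minimax} shows that (i), (ii) and (iii) are equivalent.

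Assume (i), and select $J=i$ with probability $\widehat b_i/N$. For $|g|\le1$,
$$
\Big|\E g(V_J)-\int g\,dT_Q\Big|=\big|\E\,\PN\{(\widehat b-r)g\}\big|\le CR_n(1)
$$
by \eqref{eq:insample}. Discarding surplus observations when the sample size is not of the form $N$ gives (iv).

Assume (iv), and split the sample into blocks of size $k$. Average the statistic $\sum_iP(J=i\mid V_1,\dots,V_k)Y_i$ over the blocks. This is a weighting estimator. Its bias is uniformly small for large $k$, and its variance is at most $1/\lfloor n/k\rfloor$. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
For (a), Theorem~\ref{thm:minimax} gives $D_{N-1}=O(n^{\zeta-1/2})$ with $N\asymp n^{2-2\zeta}$. Monotonicity of $D_n$ completes the argument.

For (b), constants may depend on the bounds for $r_Q$ and $\sigma_{n,P}$. Fix a large integer $K$, and put $\tau=1/2$ and $N=2K^8n^2$. Let $[z]_K$ denote $z$ clipped to $[-K,K]$. Define $\ell=n^{-1}\sum_ir(V_i)Y_i$ and $\Delta=\sqrt n(\widehat\psi_n-\ell)$.

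\medskip\noindent\textit{Bounds under the model.}
Write $\Delta=U-U'$, with $U=\sqrt n(\widehat\psi_n-\psi)$ and $U'=\sqrt n(\ell-\psi)$. By assumption, uniformly over the model,
$$
P(|U|>K/2)\le CK^{-4}+o(1),\qquad\E[U]_{K/2}=o(1).
$$
The variable $U'$ has mean zero and a bounded fourth moment. Hence $P(|U'|>K/2)\le CK^{-4}$ and $|\E[U']_{K/2}|\le CK^{-3}$. The variables $[\Delta]_K$ and $[U]_{K/2}-[U']_{K/2}$ agree when $|U|,|U'|\le K/2$, and always differ by at most $2K$. For large $n$ it follows that
\begin{equation}\label{eq:clip}
P(|\Delta|>K)\le CK^{-4},\qquad|\E[\Delta]_K|\le CK^{-3}.
\end{equation}

\medskip\noindent\textit{Transfer to all labelings.}
Apply Theorem~\ref{thm:sub} to $\boldsymbol1\{|\Delta|>K\}$ and to $1/2\pm[\Delta]_K/(2K)$. We have $n/\sqrt N\le K^{-4}$, and $1/n\le K^{-4}$ for large $n$. Use Markov's inequality at level $K^{-4}$. On an event $\mathcal G$ with $P(\mathcal G^c)\le C/n$, the bounds \eqref{eq:clip} then hold under every $P_y^*$, with a larger $C$.

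\medskip\noindent\textit{Correction of the medians.}
Let $c_y=\tau\PN(ry)$ and $U^*=\sqrt n(\ell-c_y)$. Under $P_y^*$, the variable $U^*$ has mean zero and a bounded fourth moment. To see this, split it into the outcome noise, whose terms are bounded and conditionally independent, and the sampling error. The fourth moment of the latter is at most its value under sampling with replacement \citep[Theorem~4]{hoeffding1963}.

We have $\sqrt n(\widehat\psi_n-c_y)=\Delta+U^*$. For large $K$ it follows that $m_y=\sqrt n(M_y-c_y)$ satisfies $|m_y|\le2K$ on $\mathcal G$. Define the observable quantity
$$
M_y'=M_y+n^{-1/2}\,\E_y^*\big[\sqrt n(\widehat\psi_n-M_y)\big]_{4K}.
$$
Then $\sqrt n(M_y'-c_y)=\E_y^*\{m_y+[\Delta+U^*-m_y]_{4K}\}$. On $\mathcal G$, the integrand equals $[\Delta]_K+[U^*]_K$ when $|\Delta|,|U^*|\le K$, and always differs from it by at most $8K$. Therefore $\sqrt n\max_y|M_y'-c_y|\le CK^{-3}$ on $\mathcal G$.

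\medskip\noindent\textit{Conclusion.}
Lemma~\ref{lem:fit}, applied to the $M'_y$ with $a=r$, gives $D_{N-1}\le C(K^{-3}n^{-1/2}+n^{-1})$. Since $N^{1/4}=2^{1/4}K^2\sqrt n$ and $D_n$ is nonincreasing, $\limsup_nn^{1/4}D_n\le C/K$. Let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:choice}]
Put $\tau=\rho/2$. For $y\in[-1,1]^N$ with rational coordinates, let $M_y\in\{-1,1\}$ be the smallest median of $\widehat s$ under $P_y^*$. Let $\widehat b$ be a measurable minimizer of
$$
H(b)=\sup_y\{-M_y\PN(by)\}\qquad\text{subject to }\PN|b|=1.
$$
Define $\widehat d$ from $\widehat b$ as in \eqref{eq:rhat}.

Let $\ell=n^{-1}\sum_id(V_i)Y_i$ and $h=\boldsymbol1\{\widehat s\,\ell<-11\varepsilon\}$. Chebyshev's inequality gives $P(|\ell-\theta|>10\varepsilon)\le0.01$, so $\val(h)\le0.06$. Thus \eqref{eq:fail} holds for $\mathcal G=\{\val_N(h)\le1/4\}$.

Let $S^2=\PN d^2/n$. On $\mathcal G$, the event $\{\widehat s\,\ell\ge-11\varepsilon,\ |\ell-\tau\PN(dy)|\le3S\}$ has $P_y^*$-probability above $1/2$, so it meets $\{\widehat s=M_y\}$. Hence $H(d)\le\Xi:=(11\varepsilon+3S)/\tau$.

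Work on $\mathcal G$, suppose that $k=\PN|d|>0$, and put $b=d/k$. Then $H(\widehat b)\le H(b)\le\Xi/k$. Considering the two possible values of $M_y$, and using continuity in $y$,
$$
\min\{\PN(by),\,-\PN(\widehat by)\}\le\Xi/k\qquad\text{for all }y\in[-1,1]^N.
$$
By the minimax theorem there is $t\in[0,1]$ with $\PN|tb-(1-t)\widehat b|\le\Xi/k$. Both vectors have norm one, so $|2t-1|\le\Xi/k$. The identity
$$
b-\widehat b=2\{tb-(1-t)\widehat b\}-(2t-1)(b+\widehat b)
$$
now gives $\PN|k\widehat b-d|\le4\Xi$. This also holds when $k=0$. Since $\|d\|_1\le2$, in all cases
$$
\PN\big|\|d\|_1\widehat b-d\big|\le4\Xi+\big|k-\|d\|_1\big|+4\cdot\boldsymbol1_{\mathcal G^c}.
$$
We have $\E\,\Xi\le28\varepsilon/\rho$ and $\E|k-\|d\|_1|\le\|d\|_2/\sqrt N\le\varepsilon$. Take expectations, and pass to $\widehat d$ as in the first step of Lemma~\ref{lem:fit}.
\end{proof}

\section{Sharpness under exponential tilts}
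\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:tilt}]
Write $\nu=\nu_\delta$. It lies between the minimum and maximum of $e^{\delta^\top w}$ on $[0,1]^q$. Constants may depend on $\delta,s,p,q$ and the radius.

\medskip\noindent\textit{Lower bounds.}
Choose $u$ on $[0,1]^q$ with $|u|\le1$, $\int u=0$ and $\int e^{\delta^\top w}u(w)\,dw\ne0$. Partition $[0,1]^p$ into cubes of side $h$ with corners $x_j$. For a smooth bump $\varphi$ supported inside the unit cube, a small $c>0$ and signs $\sigma_j$, let
$$
f(w\mid x)=1+ch^su(w)\sum_j\sigma_j\varphi\{(x-x_j)/h\}.
$$
These laws belong to $\mathcal Q$ and have densities at least $1/2$. Changing one sign gives a divergence of $O(h^{2s+p})$ per observation. It changes $r$ only over the corresponding cube, by an amount of order $h^{s+p}$ in Lebesgue $L_1$. Assouad's lemma \citep[Theorem~2.12]{tsybakov2009}, with $h\asymp n^{-1/(2s+p)}$, gives $D_n\gtrsim n^{-\kappa}$. Theorem~\ref{thm:minimax} then gives the lower bound for $R_n(\rho)$.

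For the additive shift discussed after the theorem, perturb the uniform density by bumps of height $ch^s$ on cubes of side $h$ in $\{w_1<1/2\}\subset[0,1]^{p+q}$, each integrating to zero in $w_1$. On $\{w_1\ge1/2\}$ the ratio is $1+f(w_1-1/2,w_2,\dots,w_q\mid x)$. The same argument applies with $p+q$ in place of $p$.

\medskip\noindent\textit{Upper bounds.}
Let $\Pi_m$ be the orthogonal projection onto piecewise polynomials of degree $\lfloor s\rfloor$ on a regular grid with about $m$ cubes. Then $\|\nu-\Pi_m\nu\|_2\lesssim m^{-s/p}$. For an orthonormal basis $(e_j)$ of this space, estimate the coefficients of $\nu$ by sample means of $e^{\delta^\top W}e_j(X)$. On a sample of size proportional to $n$, the resulting estimator $\widehat\nu_m$ satisfies
$$
\E\widehat\nu_m=\Pi_m\nu,\qquad\E\|\widehat\nu_m-\Pi_m\nu\|_2^2\lesssim\frac mn,\qquad\Var\Big(\int g\widehat\nu_m\Big)\lesssim\frac{\|g\|_2^2}n.
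$$
Split the data into three folds. On the first, take $m\asymp n^{p/(2s+p)}$ and clip the estimate to the range of $e^{\delta^\top w}$, obtaining $\bar\nu$. Then $\E\|\bar\nu-\nu\|_2^2\lesssim n^{-2\kappa}$, which proves $D_n\lesssim n^{-\kappa}$. On the second, compute $\widetilde\nu=\widehat\nu_m$ with $m\asymp(n\rho)^{2p/(2s+p)}$. Let $\widehat\psi$ be the average over the third fold of
$$
Ye^{\delta^\top W}\Big\{\frac2{\bar\nu(X)}-\frac{\widetilde\nu(X)}{\bar\nu(X)^2}\Big\}.
$$
This is a weighting estimator. Given the first fold, its variance is $O(1/n+m/n^2)$. With $\eta(x)=\E[e^{\delta^\top W}\mu\mid X=x]$, its bias given the first fold is
$$
\int\eta\,\Big\{\frac{\nu-\Pi_m\nu}{\bar\nu^2}-\frac{(\bar\nu-\nu)^2}{\bar\nu^2\nu}\Big\}.
$$
Since $|\eta|\lesssim\rho$, the risk is at most a constant times
$$
n^{-1/2}+\frac{\sqrt m}n+\rho m^{-s/p}+\rho n^{-2\kappa}\lesssim n^{-1/2}+\rho(n\rho)^{-2\kappa},
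$$
which matches the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
It suffices to obtain the upper bound $9\varepsilon$. Put $\gamma=q^{-1/2}$ and $\eta=\varepsilon^2/4$. Hoeffding's inequality for random sign vectors and a union bound give a set $\Theta$ of $M=\lfloor e^{q\eta^2/5}\rfloor$ unit vectors with $|\vartheta^\top\vartheta'|\le\eta$ for distinct elements. Their signs are chosen below.

Let $Q_\vartheta=\mathcal N(0,I+\gamma\vartheta\vartheta^\top)$ for $\vartheta\in\Theta$. The tilt with $\delta=\vartheta/(1+\gamma)$ has law $\mathcal N(\vartheta,I+\gamma\vartheta\vartheta^\top)$. It preserves the covariance and moves the mean by one unit along the leading eigenvector, so it is the efficient shift of Gelbrich distance one. With $Q_0=\mathcal N(0,I)$ and large $q$,
\begin{equation}\label{eq:chi}
\chi^2(Q_\vartheta\|Q_0)=(1-\gamma^2)^{-1/2}-1\le\gamma^2.
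\end{equation}

\medskip\noindent\textit{An estimator that uses the outcomes.}
For $\vartheta\in\Theta\cup\{0\}$, let $e_\vartheta(w)=\exp(\vartheta^\top w-|\vartheta|^2/2)$ and $g(\vartheta)=\E_{Q_0}[e_\vartheta\mu]$. Let $\vartheta_*$ be the true direction. By \eqref{eq:chi}, $|\psi-g(\vartheta_*)|\le\gamma$. Moreover, $e_\vartheta(W)Y$ has mean within $2\gamma$ of $g(\vartheta)$ and second moment at most $e^2$. Medians of means on $C\varepsilon^{-2}\log(2M/\varepsilon)$ observations therefore give estimates with $\max_\vartheta|\widehat g(\vartheta)-g(\vartheta)|\le\varepsilon$, with probability at least $1-\varepsilon$.

Let $\widehat\Theta=\{\vartheta\in\Theta:|\widehat g(\vartheta)-\widehat g(0)|>3\varepsilon\}$ and $k=|\widehat\Theta|$. On the preceding event, $|g(\vartheta)-g(0)|>\varepsilon$ throughout $\widehat\Theta$. In $L_2(Q_0)$ the functions $e_\vartheta-1$ have inner products $e^{\vartheta^\top\vartheta'}-1$. Summing them with suitable signs and applying the Cauchy--Schwarz inequality gives $\varepsilon^2k^2\le2k+2\eta k^2$. Hence $k\le4/\varepsilon^2$.

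The variance of $\vartheta^\top W$ is $1+\gamma$ for $\vartheta=\vartheta_*$, and at most $1+\gamma/16$ for the other elements of $\Theta$. On $Cq/\varepsilon^3$ new observations, compare its empirical second moment with $1+\gamma/2$ for each $\vartheta\in\widehat\Theta$. By Chebyshev's inequality all comparisons are correct with probability at least $1-\varepsilon$. Report $\widehat g(\vartheta)$ for the first direction that exceeds the threshold, or $\widehat g(0)$ if there is none, and clip the result to $[-1,1]$. With probability at least $1-2\varepsilon$ the error is at most $4\varepsilon+\gamma\le5\varepsilon$. The risk is at most $9\varepsilon$, and the sample size is at most $C_\varepsilon q$.

\medskip\noindent\textit{Choice of the signs.}
Put $n=\lfloor(q/2)\log M\rfloor$, which is at least $c_\varepsilon q^2$. Draw $\vartheta$ uniformly from $\Theta$, and let $\Pi(\vartheta)$ be its posterior probability given $W_1,\dots,W_n$. By \eqref{eq:chi},
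$$
\E\sum_\vartheta\Pi(\vartheta)^2\le\E\max_\vartheta\Pi(\vartheta)=\frac1M\,\E_{Q_0^n}\max_\vartheta\frac{dQ_\vartheta^n}{dQ_0^n}\le\frac{(1+\gamma^2)^{n/2}}{\sqrt M}\le M^{-1/4}.
$$
Define $z\in\mathbb R^n$ by $z_i=\sum_\vartheta\Pi(\vartheta)\sin(\vartheta^\top W_i)$. Reversing the sign of $\vartheta$ changes neither $Q_\vartheta$ nor $\Pi$, and reverses the corresponding term of $z$. Averaged over independent fair choices of the signs, $\E|z|^2\le nM^{-1/4}$, where $|\cdot|$ is the Euclidean norm. This tends to zero as $q\to\infty$. Fix signs for which $\E|z|^2\le1/4$.

\medskip\noindent\textit{Lower bound for weighting estimators.}
Let $\sum_ib_iY_i$ have worst-case risk $L$. When the outcomes are fair signs independent of the exposures, $\psi=0$, and Khintchine's inequality gives $\E|b|\le2L$. When $Y=\sin(\vartheta^\top W)$, the target is $\psi_1=\sin(1)e^{-(1+\gamma)/2}\ge0.48$, which does not depend on $\vartheta$. Averaging over $\vartheta$ and applying Jensen's inequality given the exposures,
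$$
L\ge\E|b^\top z-\psi_1|\ge\psi_1P(|z|\le1)-\E|b|\ge0.36-2L.
$$
Hence $L\ge0.12$. Since $L_n(1)$ is nonincreasing in $n$, the proof is complete.
\end{proof}

\end{document}
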